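# SHARP BOUNDS ON THE MEAN BIAS OF UNIVARIATE SMOTE UNDER HAZARD RATE CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Synthetic Minority Over-sampling Technique (SMOTE) is known to recover the population mean in the large-sample limit. We determine how far this statement can be improved for classical shape-constrained families on the line, measuring the bias in units of the Gini mean difference. Fix any sample size $n$ and any number of neighbors $1\le K\le n-2$. For every continuous law with finite mean and decreasing hazard rate, SMOTE underestimates the mean by at least as much as it does for the exponential law. For every log-concave density, the absolute bias is at most that same amount. This amount does not exceed $\pi^2(K+1)/(32n)$, and the constant $\pi^2/32$ is optimal. We prove analogous inequalities for polynomial tails, where the generalized Pareto laws with finite mean are extremal, and we identify all cases of equality.

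2020 *Mathematics Subject Classification.* Primary 62G30; Secondary 60E15, 62D05.

*Key words and phrases.* SMOTE, bias, hazard rate, convex transform order, Gini mean difference.

## 1. Introduction

When one class in a dataset is rare, it is often enlarged by SMOTE [3], which places new points on the segments joining neighboring observations. A basic question is whether the new points have the correct mean. Kamalov [5] proved that on the real line they do so in the limit. For the point $Z_m$ generated from the $m$-th nearest neighbor, the proof in [5] gives

$$|\mathbb E[Z_m]-\mathbb E[X]|\le \frac{m\,\mathbb E[X_{(n)}-X_{(1)}]}{2n},\tag{1.1}$$

which is $O(n^{-1/2})$ for fixed $m$ and finite variance. This leaves open both the sign and the true size of the bias.

The same paper uses the law $F(x)=e^x$, $x\le0$, to show that expected spacings need not vanish. We prove that this law also marks the limit of the result on the mean. Up to affine maps, it is the unique log-concave law with the largest bias relative to the Gini mean difference $\Delta(X)=\mathbb E|X-X'|$, where $X'$ is an independent copy of $X$.

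Let $X$ be real-valued, with a continuous distribution function and a finite mean. Let $Z$ be generated by the standard SMOTE algorithm from $n$ observations with $1\le K\le n-2$ neighbors. Write $\beta_{n,K}$ for the value of $\mathbb E[X]-\mathbb E[Z]$ under the standard exponential law. We obtain three results.

(1) **A Lower Bound for Every Decreasing Hazard Rate Law**: If $X$ has a decreasing hazard rate, then
$$\mathbb E[X]-\mathbb E[Z]\ge\beta_{n,K}\,\Delta(X)>0 .$$

(2) **A Matching Upper Bound for Log-Concave Laws**: If $X$ has a log-concave density, then
$$|\mathbb E[Z]-\mathbb E[X]|\le\beta_{n,K}\,\Delta(X)\le\frac{\pi^2}{32}\,\frac{K+1}{n}\,\Delta(X).$$
Moreover, $\beta_{n,K}\sim\pi^2(K+1)/(32n)$ as $K/n\to0$.

(3) **Polynomial Tails**: For each $0<\gamma<1$, corresponding lower and upper bounds on $\mathbb E[X]-\mathbb E[Z]$ hold when $(1-F)^{-\gamma}$ is concave or convex, respectively, on the support. The generalized Pareto law of index $\gamma$ is extremal, and the optimal constant has order $(K/n)^{1-\gamma}$ as $K/n\to0$.

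The proof represents the bias as an integral of the net flow of neighbor links across each point of the line. We show that this flow is monotone under convex transformations of the data, and then establish an integral inequality for the flow of a generalized Pareto law.

## 2. SMOTE

This section fixes the sampling scheme and relates our results to earlier work.

**2.1. SMOTE Algorithm.** Let $X_1,\dots,X_n$ be independent copies of $X$. Since the distribution function is continuous, ties among distances have probability zero.

> **Algorithm 1** One SMOTE point [3]
>
> 1. Draw $i$ uniformly from $\{1,\dots,n\}$ and $m$ uniformly from $\{1,\dots,K\}$.
> 2. Let $X_{(i,m)}$ be the $m$-th nearest neighbor of $X_i$ among the other observations.
> 3. Return $Z=X_i+\theta(X_{(i,m)}-X_i)$, where $\theta\sim\mathrm{Uniform}(0,1)$.

All draws are independent. Holding $m$ fixed gives the variable $Z_m$ of [5]. We write
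$$B_{n,K}(X)=\mathbb E[X]-\mathbb E[Z].$$
For $K=n-1$ every pair of points is linked in both directions and the bias is zero. We therefore assume $1\le K\le n-2$ throughout.

**2.2. Existing Literature on the Bias of SMOTE.** The closest earlier result is Equation 1.1. Elreedy and Atiya [4] derived approximations for the mean and covariance of SMOTE points. Sakho et al. [9] proved convergence of the synthetic law as $K/n\to0$ and bounded the distance from a synthetic point to its seed. Kamalov et al. [6] obtained convergence in probability for continuous laws on the line, and convergence in mean for compact support.

In $\mathbb R^d$, Ahmad et al. [1] bound the error for Lipschitz test functions, with an interpolation term of order $(K/n)^{1/d}$ up to a logarithm. Their assumptions force the support to be bounded. Lyu et al. [8] give a lower bound of order $(K/n)^{1/d}$ for the bias of a loss. They also require bounded support, and they assume that the individual displacements do not cancel. Our bounds account for this cancellation, allow unbounded support, and are attained at every $n$ and $K$. To our knowledge, no optimal finite-sample bound on the mean bias has been published.

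Comparing distributions by convex transformations is due to van Zwet [11]. Barlow and Proschan [2] used such comparisons, together with conditions on partial sums of the weights, to bound linear combinations of order statistics. Tsirelson [10] studied expected spacings under a monotone hazard rate. Our proof of Theorem 3.5 borrows from this approach. The additional difficulty is that the weight SMOTE gives to an order statistic depends on the neighbor graph, so the bias is not linear in the quantile function.

## 3. Main results

Let $F$ be the distribution function of $X$, and put $\bar F=1-F$ and $J=\{x:0<F(x)<1\}$. We call $X$ *regular* if it has a finite mean and $F$ is continuous on $\mathbb R$ and strictly increasing on $J$. In that case $Q:(0,1)\to J$ denotes the inverse of $\bar F$, so $Q$ is decreasing. Recall that $\Delta(X)=2\int F\bar F\,dx$.

For $0<\alpha<1$ we always write $b=1-\alpha$, and we define

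$$c_X(w)=\begin{cases}0,&w\le0,\\ \bar F\!\left(\dfrac{Q(w)+Q(w+\alpha)}2\right),&0<w<b,\\ 1,&w\ge b,\end{cases}\qquad N_X(v)=\alpha v-\int_{v-\alpha}^{v}c_X(w)\,dw.\tag{3.1}$$

The dependence on $\alpha$ is suppressed. The function $N_X$ is 1-Lipschitz on $[0,1]$ and vanishes at both endpoints. It represents the net leftward flow of links across $Q(v)$ when every point is linked to the nearest fraction $\alpha$ of the population. Our first lemma expresses the bias through this flow.

**Lemma 3.1.** *Let $X$ be regular and let $T\sim\mathrm{Beta}(K,n-1-K)$. Then*
$$B_{n,K}(X)=\frac{\mathbb E[A_X(T)]}{2\,\mathbb E[T]},\qquad\text{where}\quad A_X(\alpha)=\int_J N_X(\bar F(x))\,dx .$$

*Proof.* Let $U$ be the mass that $F$ assigns to the interval with center $X_1$ and radius $|X_2-X_1|$. Given $X_1$ and $X_2$, the number of other observations in this interval is $\mathrm{Binomial}(n-2,U)$. The point $X_2$ is among the $K$ nearest neighbors of $X_1$ exactly when this number is less than $K$.

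Now $\mathbb P(\mathrm{Binomial}(n-2,u)<K)=\mathbb P(T\ge u)$. Taking $T$ independent of the sample and using exchangeability,
$$B_{n,K}(X)=\frac{n-1}{2K}\,\mathbb E\big[(X_1-X_2)\mathbf 1\{U\le T\}\big],\qquad \mathbb E[T]=\frac K{n-1}.$$

Fix $\alpha$. Given $X_1$, the variable $U$ is uniform on $(0,1)$, so $\mathbb P(U\le\alpha\mid X_1)=\alpha$. Next, write $X_1=Q(v)$ and $X_2=Q(w)$.

- If $v>w$, then $U=\bar F(2X_1-X_2)-w$, and $U\le\alpha$ is equivalent to $v\le c_X(w)$.
- If $v<w$, then $U=w-\bar F(2X_1-X_2)$, and $U\le\alpha$ is equivalent to $v\ge c_X(w-\alpha)$.

Since $c_X(w-\alpha)\le w\le c_X(w)$, we get $\mathbb P(U\le\alpha\mid X_2=Q(w))=c_X(w)-c_X(w-\alpha)$. Hence
$$\mathbb E\big[(X_1-X_2)\mathbf 1\{U\le\alpha\}\big]=\int_0^1Q(w)N_X'(w)\,dw=-\int_0^1N_X\,dQ=A_X(\alpha).$$
The boundary terms vanish because $|N_X(w)|\le\min(w,1-w)$ and $Q$ is monotone and integrable. □

The next lemma controls the dependence of the flow on the distribution.

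**Lemma 3.2.** *Let $Y$ and $X=h(Y)$ be regular, with $h$ strictly increasing. If $h$ is convex, then $N_X\ge N_Y$. If $h$ is concave, then $N_X\le N_Y$. In either case, if $h$ is not affine on the interior of the support of $Y$, then $N_X\not\equiv N_Y$ for all $\alpha$ in some open interval.*

*Proof.* We have $Q_X=h\circ Q_Y$. For convex $h$ and $0<w<b$,
$$Q_X(c_Y(w))=h\!\left(\frac{Q_Y(w)+Q_Y(w+\alpha)}2\right)\le\frac{Q_X(w)+Q_X(w+\alpha)}2=Q_X(c_X(w)).$$
Thus $c_X\le c_Y$, and Equation 3.1 gives $N_X\ge N_Y$. For concave $h$ the inequalities are reversed. If $h$ is not affine, the midpoint inequality is strict for some $(w,\alpha)$, and by continuity it is strict nearby. For such pairs, $N_X(w+\alpha/2)\ne N_Y(w+\alpha/2)$. □

We now introduce the extremal laws. For $0\le\gamma<1$, let $Y_\gamma$ be the generalized Pareto variable whose survival function has inverse
$$Q_\gamma(v)=\frac{v^{-\gamma}-1}{\gamma}\quad(\gamma>0),\qquad Q_0(v)=-\log v .$$
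Thus $Y_0$ is standard exponential, $Q_\gamma'(v)=-v^{-1-\gamma}$, and $\Delta(Y_\gamma)=2/((1-\gamma)(2-\gamma))$.

Let $M_\gamma(x,y)=((x^{-\gamma}+y^{-\gamma})/2)^{-1/\gamma}$, with $M_0(x,y)=\sqrt{xy}$. Put $\varphi(w)=M_\gamma(w,w+\alpha)$ for $w>0$. Then $c_{Y_\gamma}=\varphi$ on $(0,b)$. The power mean $M_\gamma$ is concave and lies between the harmonic and geometric means, so

$$\frac{2w(w+\alpha)}{2w+\alpha}\le\varphi(w)\le\sqrt{w(w+\alpha)}\le w+\frac\alpha2 .\tag{3.2}$$

Since $\varphi$ is concave and $\varphi(w)\ge w$ on $(0,\infty)$, we also have $\varphi'\ge1$.

Write $N=N_{Y_\gamma}$ and $\bar\varphi(v)=\int_0^1\varphi(uv)\,du$. Equation 3.1 gives

$$N(v)=\begin{cases}v\,(\alpha-\bar\varphi(v)),&0<v\le\min(\alpha,b),\\[2pt] \displaystyle\int_{v-\alpha}^v\Big(w+\frac\alpha2-\varphi(w)\Big)dw,&\alpha\le v\le b.\end{cases}\tag{3.3}$$

Our aim is to compare $N$ with the weight $v(1-v)$ that appears in $\Delta$. Set

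$$C=C(\alpha)=(1-\gamma)(2-\gamma)\int_0^1N(v)v^{-1-\gamma}\,dv,\qquad D(v)=N(v)-Cv(1-v).\tag{3.4}$$

This choice of $C$ makes $\int_0^1D(v)v^{-1-\gamma}\,dv=0$.

We record one consequence of Lemma 3.2. The uniform law has $c(w)=w+\alpha/2$ on $(0,b)$. Its flow $N_{\rm u}$ satisfies $N_{\rm u}(1-v)=-N_{\rm u}(v)$. On $[0,1/2]$ it equals $v(\alpha-v)_+/2$ for $v\le b$, and $b(1/2-v)$ for $v\ge b$. Since $Y_\gamma$ is an increasing convex function of a uniform variable, $N\ge N_{\rm u}$. As $v^{-1-\gamma}$ is strictly decreasing, it follows that $C>0$. It also follows that, for $\alpha\le1/2$,

$$N(v)\ge-\tfrac12(1-v)(v-b),\qquad b\le v\le1.\tag{3.5}$$

The next two lemmas contain the required comparison.

**Lemma 3.3.** *If $0\le\gamma<1$ and $0<\alpha\le1/2$, then $D(b)<0$.*

*Proof.* We first bound $N(b)$ from above. Write $w=ge^{-r}$ and $w+\alpha=ge^{r}$. For $\gamma>0$,
$$\varphi(w)=g(\cosh\gamma r)^{-1/\gamma}\ge ge^{-\gamma r^2/2}\ge g\big(1-\gamma(\cosh r-1)\big),$$
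while $\varphi(w)=g$ for $\gamma=0$. In both cases,
$$w+\frac\alpha2-\varphi(w)\le(1+\gamma)g(\cosh r-1)=\frac{(1+\gamma)\alpha^2}{2(\sqrt w+\sqrt{w+\alpha})^2}.$$
By Equation 3.3, $N(b)/(\alpha b)\le(1+\gamma)\alpha^2\rho(\alpha)$, where
$$\rho(\alpha)=\frac1{2(1-\alpha)}\int_0^1\frac{du}{(\sqrt{1-\alpha-\alpha u}+\sqrt{1-\alpha u})^2}.$$
The function $\rho$ is increasing, and
$$\rho(1/2)=2\int_0^1(\sqrt{t+1}-\sqrt t)^2dt=4-3\sqrt2+\log(1+\sqrt2)<0.64 .$$

We next bound $C$ from below. Equation 3.2 implies $\varphi(w)\le\sqrt{\alpha w}\,(1+w/(2\alpha))$. Therefore
$$N(\alpha t)\ge\alpha^2t\Big(1-\frac23t^{1/2}-\frac15t^{3/2}\Big)\ge0,\qquad0\le t\le1 .$$
On $[\alpha,b]$ we have $N\ge0$. By Equation 3.5,
$$\int_b^1N(v)v^{-1-\gamma}dv\ge-\frac{2^{1+\gamma}\alpha^3}{12}\ge-\frac{2^\gamma\alpha^2}{12}.$$
Adding the three contributions and using $\alpha^{-\gamma}\ge2^\gamma$, we obtain $C\ge(2-\gamma)2^\gamma\alpha^2\,\Phi(1-\gamma)$, where
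$$\Phi(\delta)=1-\frac{4\delta}{3(1+2\delta)}-\frac{2\delta}{5(3+2\delta)}-\frac\delta{12}.$$

The function $\Phi$ is convex, with $\Phi(1)>0.39$ and $\Phi'(1)<-0.27$. Hence $\Phi(1-\gamma)\ge0.39+0.27\gamma\ge0.33(1+\gamma)$. Also $(2-\gamma)2^\gamma\ge2$, because this expression is log-concave in $\gamma$ and equals $2$ at $\gamma=0$ and $\gamma=1$. Thus
$$C\ge0.66(1+\gamma)\alpha^2>\frac{N(b)}{\alpha b},$$
which is the claim. □

**Lemma 3.4.** *For all $0\le\gamma<1$, $0<\alpha<1$ and $0\le s\le1$,*
$$\Psi(s):=\int_0^sD(v)v^{-1-\gamma}\,dv\ge0 .$$

*Proof.* We have $\Psi(0)=\Psi(1)=0$, and $D$ vanishes at any interior minimum of $\Psi$. It therefore suffices to fix a zero $s\in(0,1)$ of $D$ and prove

$$\int_s^1D(v)v^{-1-\gamma}\,dv\le0.\tag{3.6}$$

We use two facts.

(a) On $(0,\min(\alpha,b)]$, the function $G(v)=D(v)/v=\alpha-\bar\varphi(v)-C(1-v)$ is convex and satisfies $G'\le C-1/2$. Indeed, $\bar\varphi$ is concave and $\bar\varphi'\ge1/2$.

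(b) The function $D$ is convex on $[b,1]$, and also on $[\alpha,b]$ when $\alpha<b$. Indeed, $N'(v)$ equals $\alpha-1+c_{Y_\gamma}(v-\alpha)$ on the first interval and $\alpha-\varphi(v)+\varphi(v-\alpha)$ on the second. Both expressions are nondecreasing, and $C>0$.

Since $N$ is convex on $[b,1]$ and $N(1)=0$, we have $N(v)\le N(b)(1-v)/\alpha$ there. Equivalently,

$$D(v)\le(1-v)\Big(\frac{D(b)}\alpha-C(v-b)\Big),\qquad b\le v\le1.\tag{3.7}$$

If $s\ge b$, then (b) and $D(s)=D(1)=0$ give $D\le0$ on $[s,1]$. So assume $s<b$.

*Case 1: $\alpha\le1/2$.* Lemma 3.3 and Equation 3.7 give $D\le0$ on $[b,1]$. If $s\ge\alpha$, then $D\le0$ on $[s,b]$ by (b). If $s<\alpha$, then
$$C(1-s)=\alpha-\bar\varphi(s)\le\frac{1-s}2,$$
so $C\le1/2$. By (a), $G$ is nonincreasing, and hence $D\le0$ on $[s,\alpha]$. By (b), $D\le0$ on $[\alpha,b]$ as well. Equation 3.6 follows.

*Case 2: $\alpha>1/2$.* If $G(b)\le0$, then (a) and Equation 3.7 give $D\le0$ on $[s,1]$. Suppose that $G(b)>0$. Then (a) forces $C>1/2$ and
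$$G(b)\le(C-\tfrac12)\,b .$$
By Equation 3.2, $\varphi(w)\ge2w/(1+b)$ for $w\le b$. This gives a second bound,
$$G(b)\le\eta-C\alpha,\qquad \eta=\alpha-\frac b{1+b}>0 .$$
Adding $2\eta$ times the first bound to $b$ times the second yields
$$G(b)\le\kappa Cb,\qquad\kappa=\frac{2\eta-\alpha}{2\eta+b}=\frac{1-2b-b^2}{(1-b)(2+b)} .$$
In particular $\kappa>0$. Convexity and $G(s)=0$ give $G(v)\le G(b)\frac{v-s}{b-s}\le\kappa Cv$ on $[s,b]$. Together with Equation 3.7, this shows that $D\le CW$ on $[s,1]$, where
$$W(v)=\begin{cases}\kappa v^2,&0<v\le b,\\(1-v)(v_*-v),&b\le v\le1,\end{cases}\qquad v_*=b+\frac{\kappa b^2}\alpha .$$
The function $W$ is nonnegative to the left of $v_*$ and nonpositive to its right. Therefore
$$\int_s^1D(v)v^{-1-\gamma}dv\le C\int_0^1W(v)v^{-1-\gamma}dv\le Cv_*^{1-\gamma}\int_0^1\frac{W(v)}{v^2}\,dv .$$

The weight $(1-v)(v-b)$ on $[b,1]$ has mass $\alpha^3/6$ and center $(1+b)/2$. By Jensen's inequality,
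$$\begin{aligned}\int_0^1\frac{W(v)}{v^2}dv&=\kappa b+\frac{\kappa b^2}\alpha\int_b^1\frac{1-v}{v^2}dv-\int_b^1\frac{(1-v)(v-b)}{v^2}dv\\&\le2\kappa b-\frac{2\alpha^3}{3(1+b)^2}=-\frac{2P(b)}{3(1+b)^2(1-b)(2+b)},\end{aligned}$$
where
$$\begin{aligned}P(b)&=2-10b+8b^2+10b^3+10b^4+4b^5\\&=(16b^2-10.9b+1.9)+10b(b-0.3)^2+10(b^2-0.1)^2+4b^5 .\end{aligned}$$
The first quadratic has discriminant $118.81-121.6<0$. Hence $P(b)>0$, which proves Equation 3.6. □

Let $X$ have a finite mean and a continuous distribution function. We call $X$ *$\gamma$-heavy* if $Q_\gamma\circ\bar F$ is concave on $J$, and *$\gamma$-light* if it is convex on $J$. For $\gamma=0$ these are the decreasing and increasing hazard rate conditions, respectively. For $\gamma>0$ they say that $\bar F^{-\gamma}$ is concave or convex on $J$.

Define the normalized bias of the generalized Pareto law by

$$\beta_{n,K}(\gamma)=\frac{B_{n,K}(Y_\gamma)}{\Delta(Y_\gamma)}=\frac{\mathbb E[C(T)]}{4\,\mathbb E[T]}>0.\tag{3.8}$$

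The second equality follows from Lemma 3.1 and Equation 3.4. We can now prove the central result.

**Theorem 3.5.** *Let $0\le\gamma<1$ and $1\le K\le n-2$.*

(i) *If $X$ is $\gamma$-heavy, then $\mathbb E[X]-\mathbb E[Z]\ge\beta_{n,K}(\gamma)\,\Delta(X)$.*

(ii) *If $X$ is $\gamma$-light, then $\mathbb E[X]-\mathbb E[Z]\le\beta_{n,K}(\gamma)\,\Delta(X)$.*

*In each case, equality holds if and only if $X$ has the law of $x_0+aY_\gamma$ for some $x_0\in\mathbb R$ and $a>0$.*

*Proof.* The function $Q_\gamma\circ\bar F$ is continuous, positive and nondecreasing on $J$, with limits $0$ and $\infty$ at the endpoints. Being convex or concave, it cannot be constant on a subinterval. Thus $X$ is regular. The inverse $h:(0,\infty)\to J$ of this function is convex in case (i) and concave in case (ii), and $Q=h\circ Q_\gamma$.

Put $z(v)=h'(Q_\gamma(v))\ge0$, using the right derivative. Since $h$ is locally absolutely continuous,
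$$A_X(\alpha)=\int_0^1N_X(v)z(v)v^{-1-\gamma}dv,\qquad\Delta(X)=2\int_0^1v(1-v)z(v)v^{-1-\gamma}dv .$$
Consequently,

$$A_X(\alpha)-\frac{C(\alpha)}2\Delta(X)=\int_0^1(N_X-N)\,z\,v^{-1-\gamma}dv+\int_0^\infty\!\!\int_{\{z>t\}}D\,v^{-1-\gamma}\,dv\,dt.\tag{3.9}$$

Fubini's theorem applies because $|D(v)|\le(2+C)v(1-v)$ and $\Delta(X)<\infty$.

In case (i), the first term on the right is nonnegative by Lemma 3.2. The function $z$ is nonincreasing, so each set $\{z>t\}$ is an interval $(0,s)$, up to an endpoint. The inner integral is then $\Psi(s)$, which is nonnegative by Lemma 3.4.

In case (ii), the first term is nonpositive. Each set $\{z>t\}$ is now an interval $(s,1)$, so the inner integral is $-\Psi(s)\le0$.

Averaging over $\alpha=T$ and applying Lemma 3.1 and Equation 3.8 proves both inequalities.

If $h$ is affine, equality holds because $B_{n,K}/\Delta$ is invariant under increasing affine maps. Otherwise, note that $z>0$ because $h$ is strictly increasing and convex or concave. By Lemma 3.2, the first term in Equation 3.9 is then nonzero for an open interval of values of $\alpha$. Since $T$ has a positive density on $(0,1)$, the inequality is strict. □

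It remains to evaluate the optimal constant. Define
$$N_*(t)=t-\int_{(t-1)_+}^tM_\gamma(w,w+1)\,dw,\qquad\lambda_\gamma=(1-\gamma)(2-\gamma)\int_0^\infty N_*(t)\,t^{-1-\gamma}dt .$$

**Theorem 3.6.** *For $0\le\gamma<1$ and $1\le K\le n-2$, we have $0<\lambda_\gamma\le3$ and*
$$0\le\frac{\lambda_\gamma}4\,\frac{\Gamma(K+2-\gamma)\,\Gamma(n)}{\Gamma(K+1)\,\Gamma(n+1-\gamma)}-\beta_{n,K}(\gamma)\le\frac{3(K+1)(K+2)}{n(n+1)} .$$
*Moreover, $\lambda_0=\pi^2/8$. In particular, for fixed $\gamma$, the constant $\beta_{n,K}(\gamma)$ has exact order $(K/n)^{1-\gamma}$ as $K/n\to0$.*

*Proof.* Let $\varepsilon(w)=w+\frac12-M_\gamma(w,w+1)$. Comparison with the arithmetic and harmonic means gives $0\le\varepsilon(w)\le1/(2(2w+1))$. Also,

$$N_*(t)=\frac{t(1-t)_+}2+\int_{(t-1)_+}^t\varepsilon(w)\,dw.\tag{3.10}$$

Thus $0<N_*(t)\le t$ for $0<t<1$, and $0\le N_*(t)\le1/(2t)$ for $t\ge1$. This gives $0<\lambda_\gamma\le3$.

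By homogeneity of $M_\gamma$, we have $N(v)=\alpha^2N_*(v/\alpha)$ for $v\le b$. For $b\le v\le1$, the bounds $w\le\varphi(w)\le w+\alpha/2$ give
$$0\le\alpha^2N_*(v/\alpha)-N(v)=\int_b^v(1-\varphi(w))\,dw\le\alpha(v-b).$$
Since $N_*\ge0$, it follows that $C(\alpha)\le\lambda_\gamma\alpha^{2-\gamma}$. For $\alpha\le1/2$,
$$\lambda_\gamma\alpha^{2-\gamma}-C(\alpha)\le2\left(4\int_b^1\alpha(v-b)\,dv+\int_1^\infty\frac{\alpha^3}{2v^2}\,dv\right)=5\alpha^3 .$$
For $\alpha>1/2$, the same difference is at most $3\alpha^{2-\gamma}\le12\alpha^3$, since $C>0$. The stated bounds now follow from Equation 3.8 and the Beta moments
$$\frac{\mathbb E[T^p]}{\mathbb E[T]}=\frac{\Gamma(K+p)\,\Gamma(n)}{\Gamma(K+1)\,\Gamma(n-1+p)} .$$

Finally, let $\gamma=0$. The substitution $w=(1-\tau)^2/(4\tau)$, $0<\tau<1$, gives $\varepsilon(w)=\tau/2$ and $\log(1+1/w)=4\operatorname{artanh}\tau$. By Equation 3.10,
$$\begin{aligned}\frac{\lambda_0}2&=\frac14+\int_0^\infty\varepsilon(w)\log\Big(1+\frac1w\Big)dw\\&=\frac14+\frac12\int_0^1\Big(\frac1\tau-\tau\Big)\operatorname{artanh}\tau\,d\tau=\frac14+\frac12\Big(\frac{\pi^2}8-\frac12\Big)=\frac{\pi^2}{16}.\end{aligned}$$
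□

Taking $\gamma=0$ in Theorems 3.5(i) and 3.6 gives an explicit lower bound. It applies, for example, to gamma and Weibull laws with shape at most one and to every mixture of exponential laws with a finite mean.

**Corollary 3.7.** *If $X$ has a continuous distribution function, a finite mean and a decreasing hazard rate, then $\mathbb E[Z]<\mathbb E[X]$ and*
$$\mathbb E[X]-\mathbb E[Z]\ge\beta_{n,K}(0)\,\Delta(X)\ge\Big(\frac{\pi^2}{32}-\frac{3(K+2)}{n+1}\Big)\frac{K+1}n\,\Delta(X).$$

For a two-sided upper bound we use the following known fact [7, Proposition 1]. If a density $f$ is log-concave, then $F$ and $\bar F$ are log-concave. If $\gamma>0$ and $f^{-\gamma/(1+\gamma)}:\mathbb R\to(0,\infty]$ is convex, then $F^{-\gamma}$ and $\bar F^{-\gamma}$ are convex. Under these conditions and a finite mean, both $X$ and $-X$ are $\gamma$-light, with $\gamma=0$ in the log-concave case. Examples include $Y_\gamma$ and Student's law with $1/\gamma$ degrees of freedom.

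**Corollary 3.8.** *Let $0\le\gamma<1$. If $X$ and $-X$ are both $\gamma$-light, then*
$$|\mathbb E[Z]-\mathbb E[X]|\le\beta_{n,K}(\gamma)\,\Delta(X),$$
*with equality exactly for the laws of $x_0+aY_\gamma$, $a\neq0$. In particular, every log-concave density satisfies*
$$|\mathbb E[Z]-\mathbb E[X]|\le\frac{\pi^2}{32}\,\frac{K+1}n\,\Delta(X).$$
*For each fixed $K$, no constant smaller than $\pi^2/32$ is valid for all $n$.*

*Proof.* Apply Theorem 3.5(ii) to $X$ and $-X$, noting that $B_{n,K}(-X)=-B_{n,K}(X)$. Then use Theorem 3.6. □

We return to the single-rank variable $Z_m$ of [5]. For $m=1$ it is covered by the results above. For $m\ge2$ we obtain the optimal order in $n$, but we do not claim exact extremality.

**Corollary 3.9.** *Fix $m\ge1$ and $0\le\gamma<1$. Uniformly over all $X$ such that $X$ and $-X$ are $\gamma$-light, $|\mathbb E[Z_m]-\mathbb E[X]|/\Delta(X)=O(n^{\gamma-1})$. This order is attained by $X=Y_\gamma$, for which*
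$$\frac{\mathbb E[X]-\mathbb E[Z_m]}{\Delta(X)}\sim\frac{(2-\gamma)\lambda_\gamma}4\,\frac{\Gamma(m+1-\gamma)}{\Gamma(m)}\,n^{\gamma-1}.$$

*Proof.* We have $\mathbb E[X]-\mathbb E[Z_m]=mB_{n,m}(X)-(m-1)B_{n,m-1}(X)$, where the last term is absent for $m=1$. Apply Corollary 3.8 and Theorem 3.6. □

For $\gamma<1/2$, the variable $Y_\gamma$ is left-bounded and has a finite variance. Hence the exponent $1/2$ obtained from Equation 1.1 cannot be increased under those assumptions. For the law $F(x)=e^x$, $x\le0$, Equation 1.1 gives a bound asymptotic to $m\log n/(2n)$, whereas Corollary 3.9 gives
$$\mathbb E[Z_m]-\mathbb E[X]\sim\frac{\pi^2m}{16n}.$$

The case $K=1$ provides an independent check of the constant. Counted from the top, the spacings of a standard exponential sample are independent exponential variables with rates $1,\dots,n-1$. The point between the spacings of rates $j$ and $j+1$ therefore has mean displacement $-(2j+1)^{-2}$ to its nearest neighbor. The maximum has mean displacement $-1$, and the minimum has mean displacement $1/(n-1)$. Thus
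$$\beta_{n,1}(0)=\frac1{2n}\left(\sum_{j=0}^{n-2}\frac1{(2j+1)^2}-\frac1{n-1}\right)\sim\frac{\pi^2}{16n},$$
in agreement with Theorem 3.6.

## 4. Conclusion

We have turned the asymptotic preservation of the mean by univariate SMOTE into optimal finite-sample inequalities under hazard rate conditions. Relative to the Gini mean difference, the exponential law has the smallest bias among continuous decreasing hazard rate laws with finite mean, and the largest absolute bias among log-concave laws. The generalized Pareto laws play the same two roles for polynomial tails. In particular, for the heavy-tailed classes considered here, SMOTE underestimates the mean for every $1\le K\le n-2$.

Two limitations remain. Exact extremality is proved for the standard algorithm, which chooses among the first $K$ neighbors, and we have not determined the optimal constant for a single rank $m\ge2$. The flow representation also relies on the order of the real line, so the corresponding extremal problem in higher dimensions will require a different argument.
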